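# The Price of Streaming Data: Optimal Competitive Ratios for Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy a gradient-based learner loses because its training data arrive over time. We apply the streaming data model of Jothimurugesan, Tahmasbi, Gibbons and Tirthapura, which allows $\rho$ gradient computations per time step, to high-dimensional Gaussian least squares. We compare the best streaming mini-batch algorithm with the best offline one of equal computational power. If points arrive at a steady rate $\lambda\le\rho$, the optimal competitive ratio over all times and noise levels is exactly Euler's product $\prod_{j\ge1}(1-q^j)^{-1}$, where $q=1-\lambda/\rho$. We also characterize the arrival schedules that admit a finite ratio, and find sharp thresholds for burst size and for storage. One algorithm attains the optimal ratio on every schedule. Uniform sampling, as used in STRSAGA, has an unbounded ratio even on steady arrivals.

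## 1 Introduction

We consider a learner that must keep a model up to date while training points continue to arrive. It may store and revisit old points, but it can compute only $\rho$ gradients in each time step. Jothimurugesan et al. [JTGT18] proposed judging such a *streaming data algorithm* against an *offline algorithm*, which has the same total computation but receives all the points at the start. Their algorithm STRSAGA is *sample-competitive* on many arrival patterns, meaning that it trains on a constant fraction of the points used by the offline algorithm DYNASAGA. They deduce that its sub-optimality is within a constant factor of an upper bound on the statistical error of DYNASAGA.

That analysis compares one algorithm with a guarantee for another. We ask for the competitive ratio itself: **on a given arrival schedule, how far is the best achievable streaming error from the best achievable offline error?**

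Counting samples does not answer this. On steady arrivals with $\rho\ge\lambda$, both learners use every point. However, the streaming learner must spend its early computation on the few points that it has at the time.

**Contributions.** We answer the question for isotropic Gaussian least squares, when the dimension $d$ tends to infinity and the number of gradient computations is an arbitrary multiple of $d$. Our lower bounds cover mini-batch algorithms whose average batch size tends to infinity, however slowly.

1. For steady arrivals, including Poisson arrivals, the optimal ratio is the generating function of the integer partitions at $q=1-\lambda/\rho$ (Theorem 3). It grows as $\exp((\pi^2/6+o(1))\rho/\lambda)$, so a faster processor widens the gap.
2. For a general schedule, the ratio is finite if and only if two conditions hold (Theorem 2). One is sample-competitiveness. The other is an integral test, which a logarithmic number of arrivals can already pass.
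3. For the skewed arrivals of [JTGT18], with bursts of size $M$, the expected ratio becomes infinite exactly at $M=\lambda d/\rho$ (Theorem 4).
4. Uniform sampling is not competitive, whatever update rule accompanies it (Theorem 5). For visiting orders that do not depend on the data, the storage needed to be competitive after $n$ steady arrivals is $q\,d\ln(n/d)$ points, to leading order (Theorem 6).

## 2 Related work

DYNASAGA [DLH16], streaming SVRG [FGKS15] and STRSAGA [JTGT18] aim to reach statistical accuracy with a linear number of gradients. Continual finite-sum minimization [MSDC24] bounds the worst-case cost of minimizing every prefix of a stream. Data echoing [AAKTZ20] bounds the benefit of reusing a batch while waiting for the next one. None of these determines an optimal competitive ratio.

Exact errors in Gaussian models are usually obtained through approximate message passing (AMP) [BM11]. Bayes AMP is optimal among first-order methods that make a constant number of full passes [CMW20, MW22]. Mini-AMP [MKTZ17] processes a stream but never returns to an earlier batch. Rossetti, Nazer and Reeves [RNR24] analyze AMP with partial row updates for a spiked matrix. Their state evolution depends on the last update time of each row, and they observe numerically that round-robin updates beat random ones. De Sa et al. [DABR26] compare sampling orders for SGD on square Gaussian systems.

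Our update rule is a form of AMP, and recursion (1) below has the same last-update structure as that of [RNR24]. We use the recursion as a tool and prove the version we need in the supplementary material. Our subject is the competitive analysis in Sections 5 and 6.

For steady noiseless arrivals, our equation is a pantograph equation, whose series solutions are classical [KM71, Ise93]. The additional step in Theorem 3 is that the same series controls every concave nonlinearity, and hence every noise level.

## 3 Model and preliminaries

**Data.** The unknown $w^*$ is uniform on the unit sphere of $\mathbb R^d$. Point $j$ consists of $a_j\sim N(0,I_d)$ and $y_j=\langle a_j,w^*\rangle+\sigma\xi_j$, where $\xi_j\sim N(0,1)$. The variables $w^*,a_j,\xi_j$ are independent, and $\sigma\ge0$ is known. Under the squared loss, the expected excess risk of a model $w$ is $\mathbb E\|w-w^*\|^2$. We call this its *error*.

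**Computation.** By time step $i$, a total of $n_i$ points have arrived, on a schedule independent of the data. Each time step contains $\rho$ *slots*, so $N_t=n_{\lceil t/\rho\rceil}$ points are available in slot $t$. In each slot the algorithm *visits* one available point or idles.

Consecutive slots are grouped into *rounds*, or mini-batches. A round proceeds as follows.

1. The algorithm chooses a query $w\in\mathbb R^d$, the length of the round, and the points to visit.
2. It learns $y_j$ and $\langle a_j,w\rangle$ for these points.
3. It chooses a scalar $c_j$ for each of them and receives $\sum_j c_ja_j$.

All other computation is free. Choices may be randomized, and may depend on all earlier observations and on the entire schedule. The model at slot $t$ is any function of the rounds completed by then. This includes mini-batch forms of SGD, momentum methods, SVRG and STRSAGA.

For each fixed $x$, we require that the first $xd$ slots contain $o(d)$ rounds. Some such restriction is necessary: a round with one point reveals $a_j$, after which the normal equations could be solved at no charge.

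**Arrival profiles.** We measure both slots and points in units of $d$. A sequence of schedules has *profile* $\nu$ if $\nu$ is nondecreasing and $N_{\lfloor xd\rfloor}/d\to\nu(x)$ at each continuity point $x>0$. Horizons $x$ are always taken to be continuity points. An offline algorithm for horizon $x$ has $\lfloor xd\rfloor$ slots, and all $N_{\lfloor xd\rfloor}$ points are available from its first slot.

**Definition 1.** *A streaming data algorithm is $c$-competitive on $\nu$ if the following holds for every $\sigma\ge0$ and every horizon $x$. As $d\to\infty$, the limit superior of its error at slot $\lfloor xd\rfloor$ is at most $c$ times the limit inferior of the error of any offline algorithm. We write $c(\nu)$ for the least achievable $c$.*

Throughout, we use
$$\phi(P)=\frac{P}{1+\sigma^2P}.$$
On $[0,\infty)$ this function is increasing, concave and 1-Lipschitz.

## 4 STRAMP: an optimal streaming data algorithm

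STRAMP visits a new point whenever one is waiting, and otherwise visits the least recently visited point. For each point it keeps scalars $\alpha_j,\pi_j$ and a vector $v_j$, all initially zero. It starts from $P=1$ and $w=0$.

> **Algorithm 1:** STRAMP: one round of $b$ slots.
>
> 1. In each slot, add any arrivals to Buf. Take a point from Buf if possible, and otherwise from the front of Queue. Put it at the back of Queue. Idle if both are empty.
> 2. For each distinct point $j$ taken, set
> $\alpha_j\leftarrow\phi(P)\,(y_j-\langle a_j,w\rangle+\alpha_j/P)$, $\ \pi_j\leftarrow\phi(P)$, $\ v_j\leftarrow w$.
> 3. Set $P\leftarrow1+\frac1d\sum_j\pi_j$, and then $w\leftarrow\frac1{Pd}\sum_j(\pi_jv_j+\alpha_ja_j)$.
> 4. Report the projection of $w$ onto the unit ball.

The sums run over all visited points. They can be maintained with $O(d)$ work per slot and one weighted sum of the $a_j$ per round. The algorithm needs no knowledge of future arrivals.

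**Analysis of STRAMP.** For any visiting order, let $\mathcal L_t$ be the set of slots $s\le t$ that contain the most recent visit to some point. Define the *precision* of the order by
$$P_t=1+\frac1d\sum_{s\in\mathcal L_t}\phi(P_{s-1}).\tag{1}$$
A visit adds one term and removes at most one earlier term. Induction therefore gives $P_{t-1}\le P_t\le(1+1/d)P_{t-1}$.

Let $m_0=0$ and $m_t=\min\{m_{t-1}+1,N_t\}$. No algorithm visits more than $m_t$ distinct points by slot $t$. For STRAMP, induction shows that $\mathcal L_t$ consists of exactly the last $m_t$ slots.

The next two lemmas are proved in the supplementary material.

**Lemma 1.** *Suppose an algorithm completes at most $K$ rounds by slot $T$, where $4K+4<d$. Put $\varepsilon=(4K+4)/(d-4K-4)$. Its error at slot $T$ is at least*
$$\frac1{P_T\,(1+\varepsilon e^{(1+\varepsilon)T/d})},$$
*where $P_T$ is the precision of the STRAMP order. If its visiting order is fixed in advance, the bound also holds with the precision of that order.*

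**Lemma 2.** *Run lines 2–4 of Algorithm 1 on any fixed visiting order, with $1\le b\le d/100$. For $T\le\theta d$, the error at slot $T$ is at most $1/P_T+C(d^{-1/2}+b/d)$, where $C$ depends only on $\theta$.*

We now pass to the limit. Unrolling the recursion for $m_t$ and using the monotonicity of $N_t$ shows that $m_{\lfloor xd\rfloor}/d$ converges locally uniformly to the *effective sample size*
$$m(x)=\min\Big\{x,\ \inf_{0<s<x}\big(\nu(s)+x-s\big)\Big\}.$$
Call any nondecreasing 1-Lipschitz function $m$ with $m(0)=0$ a *window*, and write $g(x)=x-m(x)$. By Picard iteration, each window determines a unique continuous solution of
$$P(x)=1+\int_{g(x)}^x\phi(P(s))\,ds.\tag{2}$$

Gronwall's inequality gives two facts. First, $P$ is the limit of the corresponding recursions (1), and so is nondecreasing. Second, a *comparison principle* holds: a locally bounded $R\ge0$ satisfying (2) with "$\le$" has $R\le P$, and likewise for "$\ge$".

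Let $Q_x$ be the solution for the offline window $s\mapsto\min\{s,\nu(x)\}$, and put $Q(x)=Q_x(x)$. Let $F$ be the solution for the window $s\mapsto s$, so that $F'=\phi(F)$. By comparison,
$$P(x)\le Q(x)\le F(x)\le e^x.$$

**Theorem 1.** *At horizon $x$, the optimal limiting errors of streaming and offline algorithms are $1/P(x)$ and $1/Q(x)$. Hence*
$$c(\nu)=\sup_{\sigma,x}\frac{Q(x)}{P(x)},$$
*and STRAMP with $b=\lfloor\sqrt d\rfloor$ attains this ratio on every profile.*

*Proof.* Apply Lemmas 1 and 2 to the given schedule, and to the schedule that releases all its points at once. In Lemma 1, $K=o(d)$ gives $\varepsilon\to0$. ∎

## 5 Competitive analysis on general and specific arrival patterns

We first bound the cost of revisiting points when there is no noise. For a window $m$, let $Z$ be the solution of (2) with $\sigma=0$, and define
$$L(x)=x-\ln Z(x),\qquad I=\int_0^\infty e^{-m}\,dg.$$

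**Lemma 3.** *Almost everywhere, $e^{-m}g'\le L'\le\min\{1,e^{1-m}\}\,g'$. In particular, $c_0:=e^{L(\infty)}$ satisfies $e^I\le c_0\le e^{eI}$.*

*Proof.* Differentiating (2) gives $Z'=Z-g'Z(g)$. With $W(x)=L(x)-L(g(x))$, this reads
$$L'=g'\,\frac{Z(g)}{Z}=g'\,e^{W-m}.$$
Thus $0\le L'\le g'$ and $W\ge0$. It remains to show that $W<1$.

Suppose $x$ is the first point with $W(x)=1$. Put $\mu=m(g(x))=g(x)-g(g(x))$. Then $\mu\ge W(x)>0$, and $m\ge\mu$ on $[g(x),x]$. Therefore
$$W(x)=\int_{g(x)}^xe^{W-m}\,dg<\mu e^{1-\mu}\le1,$$
a contradiction. ∎

The next lemma transfers this bound to every noise level. Write $\psi(s)=\phi(e^s)=1/(e^{-s}+\sigma^2)$.

**Lemma 4.** *For every window and every $\sigma$, we have $\phi(P(x))\ge\psi(x)/(3c_0)$.*

*Proof.* Let $U(x)=\int_0^xe^{x-s}Z(s)^2ds$, so that $U(x)=\int_0^x(U+Z^2)$. Put $R=Z^2/(Z+\sigma^2U)$. Then
$$\phi(R)=\frac{Z^2}{Z+\sigma^2(U+Z^2)}.$$
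By Cauchy–Schwarz, with all integrals over $[g(x),x]$,
$$1+\int\phi(R)\ \ge\ \frac{(1+\int Z)^2}{1+\int Z+\sigma^2\int(U+Z^2)}\ \ge\ R(x).$$
Hence $P\ge R$. Since $Z=Z'+L'Z$,
$$e^{-x}U(x)=\int_0^xe^{-L}(Z'+L'Z)\le2Z(x).$$
So $U/Z^2\le2c_0$, and
$$1/\phi(P)\le c_0e^{-x}+\sigma^2(1+2c_0)\le3c_0/\psi.\qquad∎$$

**General Arrivals.** Define
$$k_\nu=\inf_x\frac{1+m(x)}{1+\min\{x,\nu(x)\}},\qquad J=\int_0^\infty e^{-\nu(x)}dx.$$
The first quantity is the analogue of the sample-competitive ratio of [JTGT18], with $d$ added to both sample sizes.

**Theorem 2.** *For every profile with $\nu(x)\to\infty$,*
$$\max\Big\{c_0,\frac1{2k_\nu}\Big\}\le c(\nu)\le\frac{9c_0}{k_\nu},\qquad e^{J-1}\le c_0\le e^{eJ}.$$
*Thus a competitive algorithm exists if and only if $k_\nu>0$ and $J<\infty$.*

*Proof.* We have $m\le\nu$ and $m\to\infty$, so $I=\int e^{-m}dx-1\ge J-1$. Also, $g(x)=\sup_{s<x}(s-\nu(s))_+$ is locally constant at continuity points where $m<\nu$. Hence
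$$m=\nu\quad dg\text{-almost everywhere},\tag{3}$$
and $I\le J$. Lemma 3 now gives the bounds on $c_0$.

*Upper bound.* Fix $x$, and write $m=m(x)$ and $\bar m=\min\{x,\nu(x)\}$. If $m\le1/2$, then $Z(x)\le1+mZ(x)$ gives $Z(x)\le2$. So $Q(x)\le e^x\le2c_0\le2c_0P(x)$.

If $m>1/2$, the monotonicity of $\psi$ and Lemma 4 give
$$Q(x)\le1+\int_{x-\bar m}^x\psi\le\frac{\bar m}m\Big(1+\int_{x-m}^x\psi\Big)\le\frac{3c_0\bar m}{m}P(x).$$
Here $\bar m/m\le3/k_\nu$, because $1+m\le3m$.

*The bound $c(\nu)\ge1/(2k_\nu)$.* Take $\sigma=1$, so that $1/2\le\phi\le1$ on $[1,\infty)$. Then $P(x)\le1+m$ and $Q(x)\ge1+\bar m/2$.

*The bound $c(\nu)\ge c_0$.* Take $\sigma=0$. If $J<\infty$, then $xe^{-\nu(x)}\to0$ by monotonicity. Lemma 3, applied to the offline window, gives
$$0\le x-\ln Q(x)\le xe^{1-\nu(x)}\to0.\tag{4}$$
So $Q(x)/Z(x)\to c_0$.

If $J=\infty$, then $L$ and $g$ are unbounded. Given $A\ge1$, choose $x_0$ with $e^{L(x_0)}\ge2A$. Choose $x_1$ with $g(x_1)\ge x_0$ and $m(x_1)\ge2$, and then a horizon $x\ge x_1$ with $\nu(x)\ge x_1$.

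Put $H=Q_x-AZ$. On $[x_0,x_1]$ we have $Q_x(s)=e^s$, so $H\ge A$ there. For $s\in[x_1,x]$, the offline window is at least $m(s)$, so
$$H(s)\ge1-A+\int_{g(s)}^sH.$$
As long as $H\ge A$ on $[x_0,s]$, the right side is at least $A+1$. By continuity $H(x)\ge A$, and so $Q(x)/Z(x)\ge A$. Since $A$ was arbitrary, $c(\nu)=\infty$. ∎

For example, $\nu(x)=a\ln(1+x)$ has $k_\nu=1$ for every $a>0$. It admits a competitive algorithm exactly when $a>1$.

**Steady Arrivals.** Suppose the numbers of arrivals in different time steps are i.i.d. from a fixed distribution of finite mean $\lambda>0$. By the strong law of large numbers, the profile is almost surely $\nu(x)=x/r$, where $r=\rho/\lambda$. If $r\le1$, then $m(x)=x$ and the ratio is 1. Otherwise we have our main result.

**Theorem 3.** *Let $\nu(x)=x/r$ with $r>1$, and put $q=1-1/r$. Then*
$$c(\nu)=\prod_{j\ge1}\frac1{1-q^j}.$$

*Proof.* Here $g(x)=qx$. The numbers $\kappa_j=\prod_{i>j}(1-q^i)$ increase to 1, so there is a random integer $G\ge0$ with $\Pr[G\le j]=\kappa_j$. Taking differences gives $\Pr[G=j]=q^j\kappa_j$ for all $j\ge0$. Define
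$$R(x)=\mathbb E\,F(q^Gx).$$
Since $\phi$ is concave and $F'=\phi(F)$, Jensen's inequality gives
$$\begin{aligned}
\int_{qx}^x\phi(R(s))\,ds&\ge\sum_{j\ge0}q^j\kappa_j\int_{qx}^xF'(q^js)\,ds\\
&=\sum_{j\ge0}\Pr[G\le j]\,\big(F(q^jx)-F(q^{j+1}x)\big)\\
&=R(x)-1.
\end{aligned}$$
The last step telescopes the sum over $j\ge G$. By comparison,
$$P\ge R\ge\kappa_0F\ge\kappa_0Q$$
at every time and noise level. Thus $c(\nu)\le1/\kappa_0$.

When $\sigma=0$, Jensen's inequality is an equality, so $Z(x)=\mathbb E\exp(q^Gx)$. Then $e^{-x}Z(x)\to\kappa_0$, which means $c_0=1/\kappa_0$. Theorem 2 gives $c(\nu)\ge c_0$. ∎

| $\rho/\lambda$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Optimal ratio (rounded) | 1 | 3.46 | 14.4 | 297 | $7.8\times10^5$ |

**Discussion:** Since $\ln c(\nu)=\sum_{j\ge1}q^j/(j(1-q^j))$, we have $\ln c(\nu)\sim\pi^2r/6$ as $r\to\infty$. The upper bound holds even against an offline algorithm with unlimited data, because the proof compares $P$ with $F$.

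For fixed $\sigma>0$, both $P(x)$ and $Q(x)$ are asymptotic to $x/(r\sigma^2)$. Sample counts therefore do determine the error eventually, in agreement with [JTGT18]. The large ratios occur at low noise, before the statistical error dominates.

**Skewed Arrivals.** Now let each time step bring $M$ points with probability $\lambda/M$, and none otherwise. Take $M=\lceil\mu d\rceil$, with $\mu,\lambda,\rho$ fixed. The rescaled gaps between bursts converge to independent exponential variables $\tau_0,\tau_1,\dots$ of mean $r\mu$. Coupling them to converge almost surely gives a random profile $\nu$, which jumps by $\mu$ after each gap.

**Theorem 4.** *For $p>0$, the moment $\mathbb E[c(\nu)^p]$ is finite if and only if $p\,r\mu<1$.*

*Proof.* Since $c(\nu)\ge e^I\ge e^{\tau_0}$, the condition is necessary.

Conversely, put $b_j=\min\{1,e^{1-j\mu}\}$. Lemma 3 and (3) give $\ln c_0\le\sum_jb_j\tau_j$. Hence, for $p<p'<1/(r\mu)$,
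$$\mathbb E[c_0^{p'}]\le\prod_{j\ge0}(1-p'r\mu b_j)^{-1}<\infty.$$

Fix $0<\delta<\min\{1,1/r\}$ and let $D=\sup_s(\delta s-\nu(s))$. For small $u>0$, the process $e^{u(\delta s-\nu(s))}$ is a supermartingale, so $D$ has an exponential tail. The definition of $m$ gives $m(x)\ge\delta x-D$. Thus $1/k_\nu\le(1+D)/\delta$ has all moments. Theorem 2 and Hölder's inequality finish the proof. ∎

## 6 Consequences for sampling and storage

We examine two design choices of [JTGT18] on the steady profile $\nu(x)=x/r$, with $r>1$ and $q=1-1/r$. By (4), the optimal noiseless offline error is asymptotic to $e^{-x}$.

**Uniform Sampling.** STRSAGA draws each visited point uniformly from a growing effective sample set.

**Theorem 5.** *Suppose the point in slot $t$ is drawn independently and uniformly from a set $\mathcal T_t$ of available points, where the sets increase with $t$ and are fixed by the schedule. For $\sigma=0$ and any update rule, the limit inferior of the error at horizon $x$ is at least $x^re^{-x}/\Gamma(r+1)$. The competitive ratio is therefore infinite.*

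*Proof.* Condition on the draws and apply Lemma 1. By Jensen's inequality, it suffices to bound $Y(x)=\limsup_d\mathbb EP_{\lfloor xd\rfloor}$, which is at most $e^x$.

Given the draws up to slot $s$, the probability that $s\in\mathcal L_t$ is at most $\prod_{s<u\le t}(1-1/N_u)$. Taking expectations in (1) and using Fatou's lemma gives
$$Y(x)\le1+\int_0^x(s/x)^r\,Y(s)\,ds.$$
Iterating this inequality yields
$$Y(x)\le\sum_{h\ge0}\frac{x^h}{(r+1)\cdots(r+h)}=r\int_0^1u^{r-1}e^{(1-u)x}du\le\Gamma(r+1)\,x^{-r}e^x.\qquad∎$$

**Limited Storage.** STRSAGA keeps every point. We say that an algorithm *stores* a point between consecutive visits to it.

**Theorem 6.** *Consider algorithms whose visiting order is independent of the data, and which store at most $\gamma d\ln(e+t/d)$ points at slot $t$. If $\gamma<q$, none has a finite competitive ratio. If $\gamma>q$, one does.*

*Proof.* For the lower bound, take $\sigma=0$, fix the order, and let $T=\lfloor xd\rfloor$. At least $(q-o(1))T$ slots do not visit a new point. For such a slot $t$, let $\Delta_t$ be the number of slots since the previous visit to its point, with $\Delta_t=0$ if it is idle. By (1),
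$$P_t=P_{t-1}+\frac{P_{t-1}-P_{t-1-\Delta_t}}d\le P_{t-1}\exp\Big(\frac{1-e^{-\Delta_t/d}}d\Big).$$
The storage limit gives $\sum_t\Delta_t\le T\gamma d\ln(e+x)$. By Jensen's inequality,
$$x-\ln P_T\ge\frac1d\sum_te^{-\Delta_t/d}\ge qx\,(e+x)^{-\gamma/q}-o(1).$$
This is unbounded in $x$ when $\gamma<q$, and Lemma 1 applies.

For the upper bound, run STRAMP, but let a new point join Queue only if the storage limit permits. A discarded point keeps its contribution to the running sums.

The rescaled queue length tends to $B(x)=\min\{(1-q)x,\gamma\ln(e+x)\}$, and the queue is served at rate $q$. A point that joins at time $s$ is thus revisited at time $s+B(s)/q+o(1)$. Let $g$ be the inverse of $s\mapsto s+B(s)/q$. Then $m=x-g$ is a window with $m(x)\sim(\gamma/q)\ln x$. When $\gamma>q$, its constant $c_0$ is finite by Lemma 3.

Apart from $o(d)$ slots, $\mathcal L_{\lfloor xd\rfloor}$ contains every slot after $g(x)d$. So $\tilde P(x)=\liminf_dP_{\lfloor xd\rfloor}$ satisfies (2) with "$\ge$". Comparison and Lemma 4 give $\phi(\tilde P)\ge\psi/(3c_0)$.

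First visits occur at rate $1-q$, and a point's last visit is no earlier than its first. Hence
$$\tilde P(x)\ge1+(1-q)\int_0^x\phi(\tilde P)\ge\frac{1-q}{3c_0}\Big(1+\int_0^x\psi\Big)\ge\frac{1-q}{3c_0}\,Q(x).$$
Lemma 2 completes the proof. ∎

## 7 Conclusion

We determined the optimal competitive ratio for learning Gaussian least squares from streaming data. On steady arrivals it equals Euler's product. On general arrivals it is finite exactly when sample-competitiveness and an integral test both hold. The results concern isotropic data, a known noise level, and growing mini-batches, with $d\to\infty$ before the horizon grows. The upper-bound argument for Theorem 3 uses only that $\phi$ is increasing, Lipschitz and concave. Whether the same constant applies to other losses, such as the logistic loss, remains open.

# Supplementary Material

## A Proof of Lemma 1

Fix the algorithm's random seed. We may take the query of the first round not completed by slot $T$ to be the output model.

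In round $k$, let $B_k$ be the set of visited points, and let $c_k$ be the coefficient vector, which is supported on $B_k$. We use the following notation.

- $V_k$ is the span of the first $k$ queries and the first $k-1$ returned vectors.
- $V_k^+$ also includes the $k$th returned vector, and $V_0^+=\{0\}$.
- $p_k=\operatorname{dist}(w^*,V_k)^{-2}$ and $p_k^+=\operatorname{dist}(w^*,V_k^+)^{-2}$.
- $U_k=\operatorname{span}(c_1,\dots,c_k)$. The vector $u_k$ is a unit vector spanning $U_k\ominus U_{k-1}$, or zero if that space is trivial.
- $d'=d-2K-3$, and $\Pi$ denotes orthogonal projection.

**The gain from a query.** Given the observations of the first $k-1$ rounds, the joint law of $(w^*,a_1,a_2,\dots)$ is invariant under orthogonal maps that fix $V_{k-1}^+$ pointwise. This follows by induction. Under maps fixing $V_k$, the scalars observed in round $k$ are invariant and the returned vector is equivariant. Conditioning on that vector preserves invariance under its stabilizer.

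Hence the component of $w^*$ orthogonal to $V_{k-1}^+$ has a uniform direction, independent of its length, in a space of dimension $D\ge d-2K$. A query outside $V_{k-1}^+$ multiplies $p_{k-1}^+$ by $1+\chi_1^2/\chi_{D-1}^2$, with independent chi-squared variables. This factor has mean $1+1/(D-3)$. Conditionally on the earlier observations, therefore,
$$\mathbb E[p_k-p_{k-1}^+]\le\mathbb E[p_{k-1}^+]/d'.\tag{5}$$

**Gaussian conditioning.** Now condition on $w^*$. Let $A$ be the standard Gaussian matrix with rows $(a_j,\xi_j)\in\mathbb R^{d+1}$. Put $\tilde w=(w^*,\sigma)$, so that $y=A\tilde w$. With $W_0=\{0\}$, define
$$W_k=V_k+\mathbb R\tilde w,\qquad D_s=W_s\ominus W_{s-1},\qquad C_{s,k}=U_{s-1}+\mathbb R^{B_s\cup\dots\cup B_k}.$$
In particular, $C_{k,k-1}=U_{k-1}$, and $U_k\subseteq C_{s,k}$ for $s\le k$. Consider the space of matrices
$$\mathcal M_k=\bigoplus_{s\le k}(C_{s,k}\otimes D_s)\ \oplus\ (U_{k-1}\otimes W_k^\perp).$$
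Let $\mathcal M_k^+$ be the same space with $U_k$ in the last summand.

We reveal the projections of $A$ onto $\mathcal M_1\subseteq\mathcal M_1^+\subseteq\mathcal M_2\subseteq\cdots$ in turn, generating $\sigma$-fields $\mathcal F_1\subseteq\mathcal F_1^+\subseteq\cdots$. The scalars observed in round $k$ are $\mathcal F_k$-measurable, and its returned vector is $\mathcal F_k^+$-measurable. Each space is therefore determined by the earlier projections. By successive Gaussian conditioning, the unrevealed component of $A$ is standard Gaussian at every stage.

Let $\zeta_k$ be the unique vector in $W_k$ with $\zeta_k\perp V_k$ and $\langle\zeta_k,\tilde w\rangle=1$. Its squared norm is $\varphi_k:=\phi(p_k)$. Put $\zeta_0=0$ and $\varphi_0=0$.

Uniqueness gives $\Pi_{W_s}\zeta_k=\zeta_s$ for $s\le k$. So $\delta_s=\zeta_s-\zeta_{s-1}$ lies in $D_s$, and $\|\delta_s\|^2=\varphi_s-\varphi_{s-1}$. Define the $\mathcal F_k$-measurable vector
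$$Y_k=\sum_{s\le k}\Pi_{C_{s,k}\ominus U_{s-1}}A\delta_s.$$
Since $u_k\in C_{s,k}\ominus U_{s-1}$ for every $s\le k$, we have $\langle u_k,A\zeta_k\rangle=\langle u_k,Y_k\rangle$.

**The gain from a returned vector.** If $u_k=0$, then $p_k^+=p_k$. Otherwise, $V_k^+$ is spanned by $V_k$ and the first $d$ coordinates of $h=A^\top u_k$.

Let $z=p_k(w^*-\Pi_{V_k}w^*)$. Let $E$ be the orthogonal complement of $V_k+\mathbb Rw^*$ in $\mathbb R^d$. Projecting onto the new direction gives
$$p_k^+-p_k=\frac{\langle h,z\rangle^2}{\|\Pi_Eh\|^2}.$$
We have $\Pi_{W_k}z=\zeta_k$. The vector $z-\zeta_k$ is orthogonal to $W_k$ and to $E$, and has squared norm at most $p_k$.

Given $\mathcal F_k$, the projection of $h$ onto $W_k^\perp$ is standard Gaussian, and $E\subseteq W_k^\perp$. The numerator and denominator are thus conditionally independent. Since $\dim E-2\ge d'$,
$$\mathbb E[p_k^+-p_k\mid\mathcal F_k]\le\big(\langle u_k,Y_k\rangle^2+p_k\big)/d'.\tag{6}$$

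**Summing the gains.** Put $H_0=0$ and
$$H_k=\sum_{l\le k}\langle u_l,Y_l\rangle^2+\|\Pi_{U_k^\perp}Y_k\|^2.$$
Then $H_k-H_{k-1}=\|\Pi_{U_{k-1}^\perp}Y_k\|^2-\|\Pi_{U_{k-1}^\perp}Y_{k-1}\|^2$. Given $\mathcal F_{k-1}^+$, the increment
$$Y_k-Y_{k-1}=\sum_{s\le k}\Pi_{C_{s,k}\ominus C_{s,k-1}}A\delta_s$$
is a sum of independent centered Gaussian vectors. Hence
$$\mathbb E[H_k-H_{k-1}\mid\mathcal F_{k-1}^+]\le\sum_{s\le k}(\varphi_s-\varphi_{s-1})(\dim C_{s,k}-\dim C_{s,k-1}).\tag{7}$$
Inequalities (5)–(7) also show, by induction, that all the quantities involved are finite and integrable.

For $t\le T$, let $K_t$ be the number of rounds completed by slot $t$, and put $\hat P_t=p_{K_t+1}$. The event $k\le K_t$ is determined at the start of round $k$. Summing (7) therefore gives
$$\mathbb EH_{K_t}\le\mathbb E\sum_{s\le K_t}(\varphi_s-\varphi_{s-1})\,|B_s\cup\dots\cup B_{K_t}|\le\mathbb E\sum_{s\in\mathcal L_t}\phi(\hat P_{s-1}).$$
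For the second inequality, note that each point contributes $\varphi_l$ to the middle sum, where $l$ is the last completed round containing it.

Summing (5) and (6), and using that $p_k$ and $p_k^+$ only increase, gives
$$d'(\mathbb E\hat P_t-1)\le(2K+1)\,\mathbb E\hat P_t+\mathbb EH_{K_t}.$$
Rearranging,
$$\mathbb E\hat P_t\le(1+\varepsilon)\Big(1+\frac1d\,\mathbb E\sum_{s\in\mathcal L_t}\phi(\hat P_{s-1})\Big).$$

Since $|\mathcal L_t|\le m_t$ and $\hat P$ is nondecreasing, we may replace $\mathcal L_t$ by the last $m_t$ slots. For a fixed order we may instead keep it. In both cases the index set is now deterministic, and Jensen's inequality moves the expectation inside $\phi$. Thus $e_t=(\mathbb E\hat P_t-P_t)_+$ satisfies
$$e_t\le\varepsilon P_t+\frac{1+\varepsilon}d\sum_{s<t}e_s.$$
Gronwall's inequality gives $e_T\le\varepsilon P_Te^{(1+\varepsilon)T/d}$. The output lies in $V_{K_T+1}$, so its error is at least $\mathbb E[1/\hat P_T]\ge1/\mathbb E\hat P_T$. ∎

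## B Proof of Lemma 2

Fix $w^*$. Constants $C$ depend only on $\theta$. The error is at most 4, so we may assume that $d$ is large.

We index states by the number $k$ of completed rounds, and put $x_k=kb/d\le\theta$. Let $p_k$ be the algorithm's value of $P$. It obeys (1) with each argument delayed by fewer than $b$ slots. It is nondecreasing and at most $e^\theta$, and Gronwall's inequality gives $|p_{\lfloor T/b\rfloor}-P_T|\le Cb/d$.

Put $\varphi_k=\phi(p_k)$, $\beta_k=\varphi_k/p_k\le1$ and $z_k=p_k(w^*-w_k)$. Let $\mathcal T_k$ be the set of points visited so far. In a term indexed by a point, $\tau<k$ denotes the state used at that point's last visit. Algorithm 1 then reads
$$z_k=w^*-\frac1d\sum_{j\in\mathcal T_k}(\alpha_{j,k}a_j-\beta_\tau z_\tau),\qquad
\alpha_{j,k+1}=\beta_k(\langle a_j,z_k\rangle+\alpha_{j,k})+\sigma\varphi_k\xi_j,\tag{8}$$
where the second equation applies to the points visited in round $k+1$.

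We compare (8) with a self-avoiding expansion, a standard device in estimation problems (see, for example, [HS17]). Let $M_j=a_ja_j^\top-I$. For a set $S$ of excluded points, define
$$z_k^S=w^*-\frac1d\sum_{j\in\mathcal T_k\setminus S}\big(\beta_\tau M_jz_\tau^{S\cup\{j\}}+\sigma\varphi_\tau\xi_ja_j\big).$$
This vector does not depend on the points in $S$. Put $\bar\alpha_{j,k}=\beta_\tau\langle a_j,z_\tau^{\{j\}}\rangle+\sigma\varphi_\tau\xi_j$ for $j\in\mathcal T_k$, and $\bar\alpha_{j,k}=0$ otherwise.

Say that a random vector has *degree $h$* if it is a sum of terms, each depending on $h$ distinct points and having mean zero in each of them. Terms on different sets of points are orthogonal.

**Lemma 5.** *Suppose each $Y_j$ has degree $h$ and does not depend on point $j$. Put $X=\sum_jM_jY_j$ and $s=\sum_j\mathbb E\|Y_j\|^2$. Then, for every fixed $v$,*
$$\mathbb E\|X\|^2\le(d+1+2h)\,s,\qquad\mathbb E\langle v,X\rangle^2\le2(h+1)\|v\|^2s.$$

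*Proof.* Since $\mathbb EM_j^2=(d+1)I$, the diagonal terms contribute $(d+1)s$. For $j\ne l$, condition on all other points. Then
$$\mathbb E\langle M_jY_j,M_lY_l\rangle=\sum_{i,u,u'}\mathbb E[(M_j)_{iu}Y_{l,u'}]\;\mathbb E[(M_l)_{iu'}Y_{j,u}].$$
The entries of $M_j$ on and above the diagonal are orthogonal. Bessel's inequality therefore gives $\sum_{i,u}\mathbb E[(M_j)_{iu}f]^2\le2\operatorname{Var}_jf$, where $\operatorname{Var}_j$ is the variance over point $j$.

By Cauchy–Schwarz, the cross term is at most $\operatorname{Var}_jY_l+\operatorname{Var}_lY_j$, with variances summed over coordinates. The first bound follows from $\sum_l\mathbb E\operatorname{Var}_lY_j=h\,\mathbb E\|Y_j\|^2$.

For the second bound, each set of $h+1$ points occurs in at most $h+1$ summands of $X$. Also, $\mathbb E\langle v,M_jY_j\rangle^2\le2\|v\|^2\mathbb E\|Y_j\|^2$. Apply Cauchy–Schwarz on each set. ∎

**Second moment.** Write $z_k^{S,h}$ for the degree-$h$ part of $z_k^S$. Define $\omega_{k,0}=1$ and
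$$\omega_{k,h+1}=\frac1d\sum_{j\in\mathcal T_k}\big(\beta_\tau^2\omega_{\tau,h}+\mathbf 1_{h=0}\,\sigma^2\varphi_\tau^2\big).$$
Since $\beta_\tau^2p_\tau+\sigma^2\varphi_\tau^2=\varphi_\tau$, induction gives $\sum_h\omega_{k,h}=p_k$.

At most $b$ points share a value of $\tau$, so
$$\frac1d\sum_{j\in\mathcal T_k}\frac{x_\tau^h}{h!}\le\frac{x_k^{h+1}}{(h+1)!}.\tag{9}$$
It follows that $\omega_{k,h}\le e^\theta x_k^h/h!$.

Let $\Lambda_h=\prod_{i=0}^{h-1}(1+(2i+1)/d)$. By Lemma 5 and induction, $\mathbb E\|z_k^{S,h}\|^2\le\Lambda_h\omega_{k,h}$. For bounded $u\ge0$, the binomial series gives
$$\sum_h\Lambda_h\frac{u^h}{h!}=(1-2u/d)^{-(d+1)/2}=e^u+O(1/d).\tag{10}$$
Therefore
$$\mathbb E\|z_k^S\|^2\le p_k+e^\theta\sum_h(\Lambda_h-1)\frac{\theta^h}{h!}\le p_k+C/d.\tag{11}$$

**Removing one point.** Put $D_{j,k}=z_k^\emptyset-z_k^{\{j\}}$ and $\epsilon_{j,k}=\langle a_j,D_{j,k}\rangle+\bar\alpha_{j,k}$. We claim that
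$$\mathbb E\|D_{j,k}\|^2\le C/d,\qquad\mathbb E\,\epsilon_{j,k}^2\le C/d.\tag{12}$$
Both quantities vanish if $j\notin\mathcal T_k$.

Fix $j$. For $S\not\ni j$, let $D_k^S=z_k^S-z_k^{S\cup\{j\}}$. Then
$$D_k^S=-\eta_k^S-\frac1d\sum_{l\in\mathcal T_k\setminus(S\cup\{j\})}\beta_\tau M_lD_\tau^{S\cup\{l\}},\tag{13}$$
where $\eta_k^S=\frac1d(\beta_\tau M_jz_\tau^{S\cup\{j\}}+\sigma\varphi_\tau\xi_ja_j)$ if $j\in\mathcal T_k$, and $\eta_k^S=0$ otherwise.

Condition on point $j$ and decompose by degree in the other points. Write $\mathbb E'[\,\cdot\,]=\mathbb E[(1+\|a_j\|^2/d)\,\cdot\,]$. Gaussian moments give $\mathbb E'M_j^2\preceq Cd\,I$, so
$$\mathbb E'\|\eta_k^{S,h}\|^2\le\frac Cd\,\Lambda_h\frac{x_k^h}{h!}.$$
Apply $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$, Lemma 5 and (9) to (13). Induction on $h$ gives
$$\mathbb E'\|D_k^{S,h}\|^2\le(2^{h+2}-2)\,\frac Cd\,\Lambda_h\frac{x_k^h}{h!}.$$
By (10), these bounds sum to $O(1/d)$, even with an extra factor $h+1$. This proves the first claim.

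Now take $S=\emptyset$. The sum in (13) has at most $\theta d$ terms. By the second part of Lemma 5 with $v=a_j$, the inner product of $a_j$ with the last term of (13) has second moment $O(1/d)$. The rest of $\epsilon_{j,k}$ is
$$\bar\alpha_{j,k}-\langle a_j,\eta_k^\emptyset\rangle=\Big(1-\frac{\|a_j\|^2}d\Big)\bar\alpha_{j,k}+\frac{\beta_\tau}d\langle a_j,z_\tau^{\{j\}}\rangle.$$
Conditioning on $z_\tau^{\{j\}}$ and using (11), this also has second moment $O(1/d)$. This proves (12).

**Stability.** Put $\Delta_k=z_k-z_k^\emptyset$ and $\chi_{j,k}=\alpha_{j,k}-\bar\alpha_{j,k}$. Consider round $k+1$, with visited set $B$.

Let $G$ have rows $a_j/\sqrt d$ for $j\in B$. Let $\chi,\chi',\epsilon$ list the values $\chi_{j,k},\chi_{j,k+1},\epsilon_{j,k}$ for $j\in B$, each divided by $\sqrt d$. Put $\delta=\chi'-\chi$ and $s=\sigma^2p_k$. Subtracting the definitions of $z_k^\emptyset$ and $\bar\alpha_{j,k}$ from (8) gives
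$$(1+s)\chi'=G\Delta_k+\chi+\epsilon,\qquad\Delta_{k+1}=\Delta_k-G^\top\delta+R_k,$$
where
$$R_k=\frac1d\sum_{j\in B}\big[\beta_k(\Delta_k+D_{j,k})-\beta_\tau(\Delta_\tau+D_{j,\tau})\big].$$
The subtracted term is absent for a new point.

A standard Gaussian $b\times d$ matrix has norm greater than $\sqrt d+\sqrt b+u$ with probability at most $e^{-u^2/2}$ [DS01]. So the event $\Omega$ that $\|G\|^2\le3/2$ in every round has probability at least $1-\theta de^{-d/200}$. On $\Omega$, substituting $G\Delta_k=\delta+s\chi'-\epsilon$ gives
$$\begin{aligned}
&\|\Delta_k-G^\top\delta\|^2+s\|\chi'\|^2-\|\Delta_k\|^2-s\|\chi\|^2\\
&\qquad=\|G^\top\delta\|^2-(2+s)\|\delta\|^2+2\langle\delta,\epsilon\rangle\ \le\ 2\|\epsilon\|^2.
\end{aligned}$$

Define $\mathcal E_k=\|\Delta_k\|^2/p_k+\frac{\sigma^2}d\sum_j\chi_{j,k}^2$. Since $p_{k+1}\ge p_k\ge1$, on $\Omega$ we have
$$\mathcal E_{k+1}\le(1+b/d)(\mathcal E_k+2\|\epsilon\|^2)+(1+d/b)\|R_k\|^2.$$
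Let $e_k=1/d+\max_{l\le k}\mathbb E[\mathcal E_l\mathbf 1_\Omega]$. By (12),
$$\mathbb E\|\epsilon\|^2\le Cb/d^2,\qquad\mathbb E[\|R_k\|^2\mathbf 1_\Omega]\le C(b/d)^2e_k.$$
Hence $e_{k+1}\le(1+Cb/d)e_k$. Since $e_0=1/d$ and $kb\le\theta d$, we obtain $\mathbb E[\|\Delta_k\|^2\mathbf 1_\Omega]\le C/d$.

Together with (11), this gives
$$\mathbb E[\|w_k-w^*\|^2\mathbf 1_\Omega]\le1/p_k+Cd^{-1/2}.$$
Projection onto the unit ball does not increase the distance to $w^*$, and it bounds the squared distance by 4 outside $\Omega$. Taking $k=\lfloor T/b\rfloor$ completes the proof. ∎
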